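\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Tight Complexity Bounds for Nonconvex Finite-Sum Optimization\\
with Unequal Curvature Bounds and Proximal Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of finding an $\eps$-stationary point of an average of $n\ge2$ functions, each with curvature between $-\sigma$ and $L$, when the initial gap is at most $\Delta$ and the dimension is unrestricted. For all $\sigma,L>0$ and all sufficiently small $\eps$, we prove that the randomized query complexity is
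$\Theta(\min\{\sqrt{n\sigma L},\,nL\}\,\Delta/\eps^2)$.
The upper bound uses only component gradients. The lower bound needs no span assumption, and it holds even if each query also returns the global proximal points of a component for an arbitrary step size. It exceeds the best earlier lower bounds by a factor $n^{1/4}$ at $\sigma=L/\sqrt n$ and by a factor $\sqrt n$ at $\sigma=nL$. In particular, full gradient descent is optimal when the curvature of the components is bounded only from above. The main construction links consecutive stages of a chain by a difference quotient of a convex function, which lets us trade positive against negative curvature.
\end{abstract}

\section{Introduction}

Our subject is the nonconvex finite-sum problem
\begin{align}\label{prob}
\min_{x\in\R^d} f(x)\triangleq\frac1n\sum_{i=1}^n f_i(x),\qquad f(0)-\inf f\le\Delta,
\end{align}
in which every $f_i$ is $(-\sigma,L)$-smooth. For a twice differentiable function this means $-\sigma I\preceq\nabla^2f_i\preceq LI$. The two constants are often far apart. A convex loss with a mild concave penalty has $\sigma\ll L$. The mixture loss $-\log\sum_k\exp(-\norm{a_i-x_k}^2/2)$, as a function of the centers $x_k$, has $L=1$ but can have very large negative curvature. An algorithm sees the components through the Proximal Incremental First-order Oracle (PIFO)
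\begin{align}\label{oracle}
\mathcal H_f(x,i,\gamma)\triangleq\big[f_i(x),\nabla f_i(x),\prox^\gamma_{f_i}(x)\big],\qquad
\prox^\gamma_{f_i}(x)\triangleq\argmin_{x'}\Big\{f_i(x')+\frac{\norm{x'-x}^2}{2\gamma}\Big\},
\end{align}
or through the weaker oracle IFO, which omits the last entry. It must output a point $\hat x$ with $\E\norm{\nabla f(\hat x)}\le\eps$. In the rest of this section we quote complexities for small $\eps$ and leave out the common factor $\Delta/\eps^2$.

Gradient descent has complexity $\gO(nL)$. SPIDER \citep{fang} and PAGE \citep{li}, which build on the estimator of \citet{nguyen}, have complexity $\gO(\sqrt n\max\{\sigma,L\})$. When $\sigma\le L$, solving a sequence of convex subproblems with an accelerated method gives $\gO(n\sigma+\sqrt{n\sigma L})$ up to logarithms \citep{lan}. \citet{condat} showed that PAGE itself benefits from a small $\sigma$, with leading term $L+\sqrt{n\sigma L}$.

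The lower bounds are less complete. \citet{zhou} proved $\Omega(\min\{\sqrt{n\sigma L},L\})$ for linear-span IFO algorithms. \citet[Appendix~E]{xie} obtained the same bound for linear-span PIFO algorithms that draw indices from a fixed distribution and use $\gamma<1/\sigma$; see also \citet{han}. This bound stops growing at $\sigma=L/n$. Recently \citet{pengA} settled the symmetric case $\sigma=L$ by proving $\Omega(\sqrt nL)$ for all randomized IFO algorithms. Inclusion of function classes then gives $\Omega(\sqrt n\min\{\sigma,L\})$. Exact proximal oracles for nonconvex minimax problems are studied by \citet{pengB}.

Polynomial gaps remain on both sides of $\sigma=L$. At $\sigma=L/\sqrt n$ these results place the complexity between $L$ and $n^{1/4}L$, and at $\sigma=nL$ they place it between $\sqrt nL$ and $nL$. One may therefore ask how far the PIFO bound of \citet{xie} can be raised. One may also ask whether their restriction $\gamma<1/\sigma$ matters, since a longer proximal step solves a nonconvex problem globally.

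We answer both questions. The complexity is $\Theta(\min\{\sqrt{n\sigma L},nL\})$ for all $\sigma$ and $L$, and proximal steps of any length do not reduce it (Table~\ref{table}). The main new results are the lower bound for $\sigma>L/n$ and the upper bound for $L<\sigma<nL$. For $\sigma\le L/n$ we extend the known lower bound to all randomized algorithms and all step sizes.

Several ingredients come from earlier work. Chains in which each stage switches on the next are due to \citet{carmonI,carmonII}. The use of random rotations and flat regions against proximal oracles is due to \citet{woodworth}. Spreading the direction of each stage over all components, behind a gate that tests alignment with that direction, is the idea of \citet{pengA}. We add a coupling between stages whose two curvature bounds can have any ratio in $[1/n,n]$ at a fixed product. We also add a perturbation with zero average that makes long proximal steps uninformative.

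\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
 & Previous Upper Bounds & Previous Lower Bounds & This Paper\\\hline
$\sigma\le L/n$ & $\sqrt{n\sigma L}$ (up to logarithms) & $\sqrt{n\sigma L}$ & $\Theta(\sqrt{n\sigma L})$\\\hline
$L/n\le\sigma\le L$ & $\sqrt{n\sigma L}$ & $\max\{L,\sqrt n\sigma\}$ & $\Theta(\sqrt{n\sigma L})$\\\hline
$L\le\sigma\le nL$ & $\min\{\sqrt n\sigma,nL\}$ & $\sqrt nL$ & $\Theta(\sqrt{n\sigma L})$\\\hline
$\sigma\ge nL$ & $nL$ & $\sqrt nL$ & $\Theta(nL)$\\\hline
\end{tabular}
\caption{Coefficients of $\Delta/\eps^2$ for small $\eps$. Among the previous lower bounds, $\sqrt{n\sigma L}$ and $L$ are for linear-span algorithms \citep{zhou,xie}, while $\sqrt n\sigma$ and $\sqrt nL$ are for IFO algorithms \citep{pengA}. The last column is the complexity over all randomized algorithms, with either oracle.}\label{table}
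\end{table}

\section{A General Analysis Framework}\label{sec:frame}

This section reduces the lower bound to the design of one stage of a chain. Norms without a subscript are Euclidean or spectral. The letters $c,C,C_0,C_1$ denote positive absolute constants, and $n\ge2$ throughout.

\begin{defn}
A differentiable function $g$ is $(-\sigma,L)$-smooth if, for all $x$ and $y$,
\[
-\frac\sigma2\norm{y-x}^2\le g(y)-g(x)-\inner{\nabla g(x)}{y-x}\le\frac L2\norm{y-x}^2 .
\]
\end{defn}

\begin{defn}
A PIFO algorithm chooses each query $(x,i,\gamma)\in\R^d\times[n]\times(0,\infty)$, its stopping time and its output as measurable functions of a random seed and of the earlier answers of (\ref{oracle}). The last entry of an answer is the set of all global minimizers.
\end{defn}

Fix a $C^\infty$ function $h:\R\to[0,1]$ with $h=0$ on $(-\infty,0]$, $h=1$ on $[1,\infty)$ and $0\le h'\le2$. Its primitive $H(s)=\int_{-\infty}^sh$ is nonnegative, convex and $1$-Lipschitz.

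A stage works in $\R^M$, where $M\ge2$. It has a \emph{target} $v\in\R^M$ whose entries are all at least $1/\sqrt M$, and a \emph{threshold} $0<\delta\le1/(4\sqrt M)$. Its \emph{gate} is
\[
\varphi(y)\triangleq h\big(2-4\norm{y-v}\big).
\]
The gate equals $1$ when $\norm{y-v}\le1/4$ and $0$ when $\norm{y-v}\ge1/2$. It satisfies $\inner{\nabla\varphi(y)}{y-v}\le0$, and $\norm{\nabla\varphi}$ and $\norm{\nabla^2\varphi}$ are bounded by absolute constants.

For a set $J$ of coordinates, $P_J$ is the projection that sets all other coordinates to zero. A vector is \emph{small off $J$} if its coordinates outside $J$ have absolute value less than $\delta$.

\begin{defn}\label{def:stage}
Let $L_0\ge1$ and $1\le\sigma_0\le nL_0$. Let $G_1,\dots,G_n:\R\times\R^M\to\R$ be $C^\infty$ and Lipschitz, and put
\[
W(a,y)\triangleq\frac12\norm y^2+\frac1n\sum_{i=1}^nG_i(a,y).
\]
We call $\{G_i\}$ a $(\sigma_0,L_0)$-stage of size $M$ if the following hold, with $a$ ranging over $[0,1]$.
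\begin{enumerate}
\item[(S1)] Each map $(y',y)\mapsto G_i(\varphi(y'),y)$ is $(-\sigma_0,L_0)$-smooth.
\item[(S2)] $G_i(0,y)=0$ whenever $\norm y_\infty<\delta$. Moreover, every index sequence $i_1,i_2,\dots$ has associated sets $J_1\subseteq J_2\subseteq\dots\subseteq[M]$, where $J_s$ depends only on $i_1,\dots,i_s$ and $|J_s|\le s$, such that $G_{i_s}(a,y)=G_{i_s}(a,P_{J_s}y)$ whenever $y$ is small off $J_s$.
\item[(S3)] $W(a,y)\ge-4$ and $W(1,0)\le0$.
\item[(S4)] $\inner{\nabla_yW(1,y)}{y-v}\ge\frac12\norm{y-v}^2$.
\item[(S5)] $\partial_aW(a,y)\le0$ whenever $\norm{y-v}\le\frac12$ or $\norm{\nabla_yW(a,y)}\le\frac12$.
\end{enumerate}
\end{defn}

We chain $T$ copies of a stage. For $z=(z_1,\dots,z_T)\in(\R^M)^T$, with the convention $z_0=v$, let
\begin{align}\label{chain}
g_i(z)\triangleq\sum_{t=1}^TG_i(\varphi(z_{t-1}),z_t),\qquad
F(z)\triangleq\frac12\norm z^2+\frac1n\sum_{i=1}^ng_i(z)=\sum_{t=1}^TW(\varphi(z_{t-1}),z_t).
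\end{align}

\begin{prop}\label{prop:chain}
The functions in (\ref{chain}) have the following properties.
\begin{enumerate}
\item Each $g_i$ is Lipschitz and $(-2\sigma_0,2L_0)$-smooth.
\item $F(0)\le0$ and $F\ge-4T$.
\item If $\norm{z_T-v}>1/4$, then $\norm{\nabla F(z)}\ge1/8$.
\end{enumerate}
\end{prop}

\begin{proof}
Each block occurs in at most two terms of $g_i$, so (S1) gives the first claim. The second follows from (S3), since $\varphi(0)=0$ and $W(0,0)=0$.

For the third, suppose that $\norm{\nabla F(z)}<1/8$. Let $t$ be the first index with $\norm{z_t-v}>1/4$. Then $\varphi(z_{t-1})=1$, and hence
\[
\nabla_{z_t}F(z)=\nabla_yW(1,z_t)+\partial_aW(\varphi(z_t),z_{t+1})\,\nabla\varphi(z_t),
\]
where the last term is absent if $t=T$. If $t<T$, there are two possibilities. Either $\norm{z_{t+1}-v}\le1/2$, or $\nabla\varphi(z_{t+1})=0$ and so $\nabla_yW(\varphi(z_t),z_{t+1})=\nabla_{z_{t+1}}F(z)$ has norm below $1/2$. In both cases (S5) gives $\partial_aW(\varphi(z_t),z_{t+1})\le0$. The last term therefore has a nonnegative inner product with $z_t-v$. By (S4), $\norm{\nabla_{z_t}F(z)}\ge\frac12\norm{z_t-v}>1/8$, a contradiction.
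\end{proof}

Next we record which coordinates the queries can expose. Let $N=T\lfloor M/2\rfloor$, and cut a sequence $i_1,\dots,i_N$ into $T$ consecutive phases of length $\lfloor M/2\rfloor$. If $s$ lies in phase $t$, let $J$ be the set that (S2) associates with the indices of phase $t$ up to time $s$. Define $K_s$ to consist of all coordinates of the blocks $1,\dots,t-1$ and the coordinates $J$ of block $t$. The sets $K_s$ increase with $s$, and $K_s$ depends only on $i_1,\dots,i_s$.

\begin{lemma}\label{lem:local}
If $z$ is small off $K_s$, then $g_{i_s}(z)=g_{i_s}(P_{K_s}z)$ and $\norm{\nabla F(z)}\ge1/8$.
\end{lemma}

\begin{proof}
Let $s$ lie in phase $t$. For $l\ge t$, at least $M/2$ coordinates of $z_l$ are smaller than $\delta$ in absolute value. Thus
\[
\norm{z_l-v}^2\ge\frac M2\cdot\frac{9}{16M}>\frac14,
\]
and $\varphi(z_l)=0$. The same is true for $P_{K_s}z$. By (S2), the terms of $g_{i_s}$ with index larger than $t$ vanish at both points, and term $t$ has the same value at both. The earlier terms involve only coordinates in $K_s$. The gradient bound follows from Proposition~\ref{prop:chain}.
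\end{proof}

The next lemma turns a stage into a lower bound for every algorithm. Its proof is in Appendix~\ref{app:frame}.

\begin{lemma}\label{lem:base}
Suppose that a $(\sigma_0,L_0)$-stage of size $M$ exists. Let $\Lambda,\Delta,\eps>0$ satisfy
\[
T\triangleq\left\lfloor\frac{\Lambda\Delta}{2^{12}\eps^2}\right\rfloor\ge1 .
\]
For every PIFO algorithm $\gA$ there are $C^\infty$, coercive, $(-16\Lambda\sigma_0,16\Lambda L_0)$-smooth functions $f_1,\dots,f_n$ with $f(0)-\inf f\le\Delta$ and the following property. If the output of $\gA$ satisfies $\E\norm{\nabla f(\hat x)}\le\eps$, then $\gA$ makes at least $MT/6$ queries in expectation.
\end{lemma}

\section{Main Results}

The admissible range of $\eps$ is described by
\[
\nu\triangleq\min\big\{\sigma,\ \sqrt{\sigma L/n},\ L\big\}.
\]
The three entries are the minimum for $\sigma\le L/n$, for $L/n\le\sigma\le nL$ and for $\sigma\ge nL$, respectively. We state the lower bound first and then show that it is attained.

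\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $n\ge2$ and $\sigma,L,\Delta,\eps>0$ with $\eps^2\le c\,\nu\Delta$. For every PIFO algorithm $\gA$ there are a dimension $d$ and $(-\sigma,L)$-smooth functions $\{f_i:\R^d\to\R\}_{i=1}^n$ with $f(0)-\inf f\le\Delta$ such that, to achieve $\E\norm{\nabla f(\hat x)}\le\eps$, $\gA$ must make at least
\[
c\,\min\big\{\sqrt{n\sigma L},\,nL\big\}\frac{\Delta}{\eps^2}
\]
queries to $\mathcal H_f$ in expectation.
\end{thm}

\begin{remark}
The hard components are coercive, so their proximal points exist for every $\gamma>0$. The proof remains valid if the oracle also returns all derivatives of $f_i$ at the query point. The dimension is polynomial in the stated number of queries. It is much larger than the dimension that \citet{xie} need for their narrower class of algorithms.
\end{remark}

\begin{thm}\label{thm:upper}
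For all $n\ge2$ and $\sigma,L,\Delta,\eps>0$, there is an IFO algorithm that, on every instance of Problem~(\ref{prob}) with $(-\sigma,L)$-smooth components, achieves $\E\norm{\nabla f(\hat x)}^2\le\eps^2$ with
\[
\gO\left(\min\big\{\sqrt{n\sigma L},\,nL\big\}\frac{\Delta}{\eps^2}
+\Big(n+\sqrt{nL/\sigma}\Big)\log\Big(2+\frac L\sigma\Big)\right)
\]
queries in expectation.
\end{thm}

\begin{remark}
For $\sigma\le L$ the leading term is that of \citet{lan} and \citet{condat}, and we do not claim it as new. For $\sigma>L$ we run PAGE with a larger batch, and use the extra descent caused by negative curvature to pay for the variance. Appendix~\ref{app:upper} proves all cases.
\end{remark}

In each of the three ranges of $\sigma$, the ratio $\min\{\sqrt{n\sigma L},nL\}/\nu$ equals $\max\{n,\sqrt{nL/\sigma}\}$. The two theorems therefore combine as follows.

\begin{corollary}\label{cor}
If $n\ge2$ and $\eps^2\le c\,\nu\Delta/\log(2+L/\sigma)$ for a small enough absolute constant $c$, then the expected query complexity of Problem~(\ref{prob}), in the worst case over all dimensions, is
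\[
\Theta\left(\min\big\{\sqrt{n\sigma L},\,nL\big\}\frac{\Delta}{\eps^2}\right)
\]
for IFO algorithms and for PIFO algorithms.
\end{corollary}

\begin{remark}
Gradient descent needs only the upper curvature bound $L$. If nothing more is assumed about the components and $\eps^2\le cL\Delta$, then Theorem~\ref{thm:lower} with $\sigma=nL$ shows that its cost $\gO(nL\Delta/\eps^2)$ is optimal. Sampling, variance reduction and proximal steps then save at most a constant factor.
\end{remark}

\section{Constructions in Proof of the Lower Bound}

We give two stages. The first yields the improved rates. The second covers the range in which the rate was known for linear-span algorithms.

\subsection{The Case $\sigma\ge L/n$}

Component $i$ will control coordinate $i$ of each block. The simplest coupling of this kind is $-\sqrt n\,a\,y_i$, but its Hessian has both eigenvalues $\pm\sqrt n$. We use a difference quotient of $H$ instead.

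\begin{defn}\label{def:main}
Let $r$ be a real number with $1\le|r|\le\sqrt n$. Take $M=n$, $v=(1,\dots,1)^\top/\sqrt n$ and $\delta=1/(4\sqrt n)$, and define
\[
G_i(a,y)=\frac{\sqrt n}{r}\Big[H(3a-1-ry_i)-H(3a-1)\Big]-3a .
\]
\end{defn}

\begin{prop}\label{prop:main}
Let $L/n\le\sigma\le nL$. Choose $r=\sqrt{L/\sigma}$ if $\sigma\le L$, and $r=-\sqrt{\sigma/L}$ otherwise. Then Definition~\ref{def:main} gives a $(\sigma_0,L_0)$-stage of size $n$ with
\[
\sigma_0=C_0\sqrt{n\sigma/L},\qquad L_0=C_0\sqrt{nL/\sigma},
\]
where $C_0\ge1$ is an absolute constant.
\end{prop}

\begin{proof}
The range of $\sigma$ gives $1\le|r|\le\sqrt n$, $L_0\ge1$ and $1\le\sigma_0\le nL_0$.

(S1) Write $A=3\varphi(y')-1$ and $s=A-ry_i$. The second derivative of $G_i(\varphi(y'),y)$ along a unit vector $(p,q)\in\R^n\times\R^n$ is
\[
\frac{\sqrt n}{r}h'(s)\big(\inner{\nabla A}{p}-rq_i\big)^2
+\frac{\sqrt n}{r}\Big[\big(h(s)-h(A)\big)\,p^\top\nabla^2A\,p-h'(A)\inner{\nabla A}{p}^2\Big]
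-3p^\top\nabla^2\varphi\,p .
\]
The first term is zero or has the sign of $r$. Its absolute value is at most $C\sqrt n|r|$, because $|r|\ge1$. The other terms together have absolute value at most $C\sqrt n/|r|$, because $|r|\le\sqrt n$. So the second derivative lies in $[-C\sqrt n/r,\,2C\sqrt n\,r]$ if $r>0$, and in $[-2C\sqrt n|r|,\,C\sqrt n/|r|]$ if $r<0$. For $C_0\ge2C$, the relevant interval is contained in $[-\sigma_0,L_0]$.

(S2) If $|y_i|<\delta$, then $-1-ry_i<0$, so $G_i(0,y)=0$. Since $G_i$ depends on $y$ only through $y_i$, we can take $J_s=\{i_1,\dots,i_s\}$.

(S3) As $H$ is $1$-Lipschitz, $G_i(a,y)\ge-\sqrt n|y_i|-3$. Hence $W(a,y)\ge\frac12\norm y^2-\norm y-3\ge-4$. Also $W(1,0)=-3$.

(S4) We have
\begin{align}\label{gradW}
\partial_{y_i}W(a,y)=y_i-\frac{h(3a-1-ry_i)}{\sqrt n}.
\end{align}
Let $a=1$. If $|y_i|\le1/\sqrt n$, then $2-ry_i\ge1$ and (\ref{gradW}) equals $y_i-v_i$. If $y_i>1/\sqrt n$, then (\ref{gradW}) is at least $y_i-v_i>0$. If $y_i<-1/\sqrt n$, then it is at most $y_i\le(y_i-v_i)/2<0$. In every case its product with $y_i-v_i$ is at least $(y_i-v_i)^2/2$. Summing over $i$ gives (S4).

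(S5) By the mean value theorem there are $\theta_i\in[0,2]$ such that
\[
\partial_aW(a,y)=-\frac3{\sqrt n}\sum_{i=1}^n\theta_iy_i-3\le6\norm{y_-}-3,
\]
where $y_-$ is the negative part of $y$. For every vector $w$ with nonnegative entries, $\norm{y_-}\le\norm{y-w}$. Both $y-v$ and, by (\ref{gradW}), $\nabla_yW(a,y)$ have the form $y-w$. So either hypothesis of (S5) gives $\norm{y_-}\le1/2$, and $\partial_aW(a,y)\le0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower} for $\sigma\ge L/n$}]
First let $\sigma\le nL$. Apply Lemma~\ref{lem:base} to this stage with
\[
\Lambda=\frac{1}{16C_0}\sqrt{\frac{\sigma L}{n}}=\frac{\nu}{16C_0}.
\]
Then $16\Lambda\sigma_0=\sigma$ and $16\Lambda L_0=L$. For small enough $c$ we have $T\ge1$, and thus $T\ge\Lambda\Delta/(2^{13}\eps^2)$. The expected number of queries is at least $nT/6=\Omega(\sqrt{n\sigma L}\,\Delta/\eps^2)$.

If $\sigma>nL$, we use the instance built for $\sigma=nL$. It is also $(-\sigma,L)$-smooth, and $\nu=L$ for both values.
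\end{proof}

\subsection{The Case $\sigma<L/n$}

Here a stage must cost more than $n$ queries. We fill it with $\lfloor n/2\rfloor$ convex paths. As in \citet{woodworth}, the links of each path alternate between two components.

\begin{defn}\label{def:small}
Let $k\ge2$ be an integer, $P=\lfloor n/2\rfloor$ and $M=Pk$. Index the coordinates of $\R^M$ by $(p,j)\in[P]\times[k]$, and set
\[
v_{p,j}=\frac{2-j/k}{\sqrt M},\qquad \delta=\frac1{4k\sqrt M},\qquad b_j=\sum_{l=j}^k\Big(2-\frac lk\Big)\le2k .
\]
With $Y_{p,0}=2a$ and $Y_{p,j}=\sqrt M\,y_{p,j}$ for $j\ge1$, define the links
\[
\ell_{p,j}(a,y)=\frac{b_j}{2kM}\,H\big(2k(Y_{p,j-1}-Y_{p,j})-1\big).
\]
Link $(p,j)$ belongs to component $2p-1$ if $j$ is odd, and to component $2p$ if $j$ is even. Let
\[
G_i(a,y)=n\sum_{(p,j)\text{ belonging to }i}\ell_{p,j}(a,y)-4a .
\]
\end{defn}

\begin{prop}
Definition~\ref{def:small} gives a $(C_1,C_1nk^2)$-stage of size $M\ge nk/3$, where $C_1\ge1$ is an absolute constant.
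\end{prop}

\begin{proof}
The size bound holds because $P\ge n/3$.

(S1) For $j\ge2$, the function $n\ell_{p,j}$ is convex and its Hessian has norm at most $16nk^2$. The links of one component involve disjoint coordinates, and at most one of them has $j=1$. For such a link put $s=4k\varphi(y')-2k\sqrt M\,y_{p,1}-1$. The Hessian of $n\ell_{p,1}(\varphi(y'),y)$ is
\[
\frac{nb_1}{2kM}\Big[h'(s)\,\nabla s\,\nabla s^\top+4k\,h(s)\,\nabla^2\varphi(y')\Big].
\]
The first part is positive semidefinite with norm at most $Cnk^2$. The second has norm at most $(4nk/M)\norm{\nabla^2\varphi}\le12\norm{\nabla^2\varphi}$. The term $-4\varphi(y')$ also has a Hessian bounded by an absolute constant. This proves (S1).

(S2) A link vanishes if its two ends satisfy $|Y_{p,j-1}|,|Y_{p,j}|<1/(4k)$. This gives the first assertion. Each $J_s$ will consist of an initial segment of every path, starting from empty segments. At time $s$, if component $i_s$ owns the link $(p,j+1)$ that leaves the current segment $\{1,\dots,j\}$ of path $p$, we add the coordinate $(p,j+1)$. At most one coordinate is added. By alternation, $i_s$ then owns no link leaving a segment. Hence each of its links either depends only on $a$ and coordinates in $J_s$, or joins two coordinates outside $J_s$. Links of the second kind vanish at both $y$ and $P_{J_s}y$ when $y$ is small off $J_s$.

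(S5) and (S3) Here $W=\frac12\norm y^2+\sum_{p,j}\ell_{p,j}-4a$. Therefore $\partial_aW\le2Pb_1/M-4\le0$ everywhere. It follows that $W(1,0)\le W(0,0)=0$. Since the links are nonnegative, $W\ge-4$.

(S4) At $(a,y)=(1,v)$ the argument of $H$ equals $1$ in every link. With $b_{k+1}=0$ we get
\[
\sqrt M\,\partial_{y_{p,j}}W(1,v)=(2-j/k)-b_j+b_{j+1}=0 .
\]
So $v$ minimizes the $1$-strongly convex function $W(1,\cdot)$, which implies (S4).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower} for $\sigma<L/n$}]
Take $k=\lceil\sqrt{L/(n\sigma)}\,\rceil$, so that $k\ge2$ and $nk^2\le4L/\sigma$. Take $\Lambda=\sigma/(64C_1)=\nu/(64C_1)$. Then $16\Lambda C_1\le\sigma$ and $16\Lambda C_1nk^2\le L$. For small enough $c$ we have $T\ge1$, and Lemma~\ref{lem:base} gives the lower bound
\[
\frac{MT}6=\Omega\Big(\frac{nk\sigma\Delta}{\eps^2}\Big)=\Omega\Big(\frac{\sqrt{n\sigma L}\,\Delta}{\eps^2}\Big).\qedhere
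\]
\end{proof}

\section{Conclusion and Future Work}

For small $\eps$ and unrestricted dimension, we have determined the complexity of finding stationary points of finite sums with $(-\sigma,L)$-smooth components, up to absolute constants. The rate $\sqrt{n\sigma L}\,\Delta/\eps^2$ persists beyond $\sigma=L/n$ until it meets the cost of gradient descent at $\sigma=nL$. Proximal oracles do not change it. We have not determined the complexity for $\eps$ above the range of Corollary~\ref{cor}, or the smallest dimension in which Theorem~\ref{thm:lower} holds.

\appendix

\section{Detailed Proof for Section~\ref{sec:frame}}\label{app:frame}

We embed the chain (\ref{chain}) in a larger space. Let $m=MT$. Let $\Gamma\ge1$ bound $|g_i(0)|$ and the Lipschitz constant of $g_i$ for all $i$. Set $R=C\Gamma$ for a large absolute constant $C$, and
\[
D=m+\big\lceil36R^2m(N+1)/\delta^2\big\rceil .
\]
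Points are written as $x=(\xi,u)\in\R^D\times\R^n$. Let $\chi(x)=h(2-\norm x/R)$. Let $\omega:\R\to\R$ satisfy $\omega(0)=\omega'(0)=0$ and $\omega''(s)=h(3-|s|/R)$. Then $\omega$ is Lipschitz, $0\le\omega''\le1$, and $\omega''=1$ on $[-2R,2R]$. For $V\in\R^{D\times m}$ with $\norm V\le1$, define
\begin{align}\label{embed}
f_i^V(x)\triangleq\chi(x)\,g_i(V^\top\xi)+\frac12\norm x^2+12\sigma_0\Big(\frac1n\sum_{j=1}^n\omega(u_j)-\omega(u_i)\Big).
\end{align}
The last term cancels in the average $f^V=\frac1n\sum_if_i^V$. Its purpose is to push long proximal steps out of the support of $\chi$.

\begin{prop}\label{prop:embed}
The functions in (\ref{embed}) have the following properties.
\begin{enumerate}
\item $f_i^V$ is $C^\infty$, coercive and $(-16\sigma_0,16L_0)$-smooth.
\item $\nabla^2_{\xi\xi}f_i^V\succeq-2\sigma_0I$ everywhere, and $\partial^2_{u_i}f_i^V(x)\le-4\sigma_0$ if $\norm x\le2R$.
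\item $f^V(0)-\inf f^V\le4T$.
\item If $\norm x\ge R$, then $\norm{\nabla f^V(x)}\ge1$. If $\norm x<R$ and $V^\top V=I$, then $\norm{\nabla f^V(x)}\ge\norm{\nabla F(V^\top\xi)}$.
\end{enumerate}
\end{prop}

\begin{proof}
Put $q(x)=g_i(V^\top\xi)$. On the support of $\chi$ we have $|q|\le\Gamma(1+2R)$. Moreover $\norm{\nabla q}\le\Gamma$, $\norm{\nabla\chi}\le2/R$ and $\norm{\nabla^2\chi}=\gO(R^{-2})$. So for large enough $C$,
\begin{align}\label{cutoff}
\norm{\nabla^2(\chi q)-\chi\nabla^2q}\le1,\qquad\norm{\nabla(\chi q)}\le7\Gamma\le R-1 .
\end{align}
The matrix $\chi\nabla^2q$ acts only on $\xi$ and has spectrum in $[-2\sigma_0,2L_0]$. The Hessian of the last term of (\ref{embed}) acts only on $u$. It is diagonal with entries in $[-12\sigma_0,12\sigma_0/n]$, and its $i$-th entry is at most $-6\sigma_0$ when $\norm x\le2R$. By (\ref{cutoff}), the rest of $\nabla^2f_i^V$ has spectrum in $[0,2]$. Since $L_0\ge1$ and $1\le\sigma_0\le nL_0$, the curvature bounds in the first two claims follow. Coercivity holds because $\chi q$ is bounded and $\omega$ is Lipschitz.

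Since $0\le\chi\le1$ and $\norm{V^\top\xi}\le\norm x$, we have $f^V(x)\ge\chi(x)F(V^\top\xi)\ge-4T$. Also $f^V(0)=F(0)\le0$. This proves the third claim.

For $\norm x\ge R$, (\ref{cutoff}) gives $\norm{\nabla f^V(x)}\ge\norm x-(R-1)\ge1$. For $\norm x<R$ we have $\chi=1$ near $x$, so $V^\top V=I$ implies $V^\top\nabla_\xi f^V(x)=\nabla F(V^\top\xi)$.
\end{proof}

Let $U\in\R^{D\times m}$ have orthonormal columns $U_1,\dots,U_m$, and let $K\subseteq[m]$. For $\xi\in\R^D$, project $\xi$ onto the orthogonal complement of $\{U_j:j\in K\}$ and normalize the result. Call this vector $e(\xi,K)$, and set it to $0$ if the projection vanishes. We say that $\xi$ is \emph{good for $K$} if
\[
|\inner{U_j}{e(\xi,K)}|<\frac{\delta}{3R}\qquad\text{for all }j\notin K .
\]

\begin{lemma}\label{lem:answer}
Fix $i_1,\dots,i_s$ with $s\le N$, and write $i=i_s$ and $K=K_s$. Let $\bar x=(\bar\xi,\bar u)$ with $\bar\xi$ good for $K$. Then, for every $\gamma>0$, the functions $f_i^U$ and $f_i^{UP_K}$ give the same oracle answer at $(\bar x,\gamma)$.
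\end{lemma}

\begin{proof}
Let $X$ be the span of $\bar\xi$ and $\{U_j:j\in K\}$. We first show that the two functions agree in a neighborhood of every point $x=(\xi,u)\in X\times\R^n$. If $\norm x>2R$, this holds because $\chi$ vanishes near $x$. If $\norm x\le2R$, goodness shows that $U^\top\xi$ is small off $K$. This is an open condition, so Lemma~\ref{lem:local} applies near $x$. In particular, the values and all derivatives at $\bar x$ agree.

It remains to compare the two proximal problems. Both have minimizers, by coercivity.

Suppose that $1/\gamma\le3\sigma_0$. By Proposition~\ref{prop:embed}, both proximal objectives have a negative second derivative in $u_i$ throughout the ball $\norm x\le2R$. So neither has a minimizer in that ball. They coincide outside it, and hence they have the same minimizers.

Suppose that $1/\gamma>3\sigma_0$. For each fixed $u$, both objectives are strongly convex in $\xi$. Let $\xi(u)$ be the minimizer in $\xi$ of the objective built from $f_i^{UP_K}$. This objective is invariant under the orthogonal reflection of $\xi$ about $X$, so uniqueness gives $\xi(u)\in X$. The two objectives thus agree near $(\xi(u),u)$. It follows that $\xi(u)$ is a stationary point in $\xi$ of the objective built from $f_i^U$, and therefore its unique minimizer in $\xi$, with the same value. This holds for every $u$, so the sets of global minimizers coincide.
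\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:base}}]
We first remove the scaling. Given functions $f_i$, let $\alpha=32\eps$ and $\tilde f_i(x)=(\alpha^2/\Lambda)f_i(\Lambda x/\alpha)$. This multiplies gradients by $\alpha$, curvature bounds by $\Lambda$ and the initial gap by $\alpha^2/\Lambda$. A query to $\tilde f_i$ at $(x,\gamma)$ is equivalent to a query to $f_i$ at $(\Lambda x/\alpha,\Lambda\gamma)$. Since $4T\alpha^2/\Lambda\le\Delta$, Proposition~\ref{prop:embed} reduces the lemma to the following claim. For every algorithm there is a $U$ such that achieving $\E\norm{\nabla f^U(\hat x)}\le1/32$ on $\{f_i^U\}$ requires at least $MT/6$ queries in expectation.

Draw $U$ uniformly among matrices with orthonormal columns, and fix the seed of the algorithm. By truncating the run or adding dummy queries, make it use exactly $N$ queries $(x_s,i_s,\gamma_s)$. Denote its output by $x_{N+1}$, write $x_s=(\xi_s,u_s)$, and put $K_0=\emptyset$ and $K_{N+1}=K_N$.

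Consider the simulated run in which query $s$ is answered using $f_{i_s}^{UP_{K_s}}$. That answer depends only on the query and on the columns indexed by $K_s$. By induction, query $s$ and the set $K_s$ are determined by the columns indexed by $K_{s-1}$. We may therefore expose the columns adaptively, as they enter the sets $K_s$. Once the columns in $K_s$ are exposed, $e(\xi_s,K_s)$ is determined. Each remaining column is then uniform on the unit sphere of their orthogonal complement, which has dimension at least $D-m$. For each $j\notin K_s$, Chebyshev's inequality bounds the conditional probability of $|\inner{U_j}{e(\xi_s,K_s)}|\ge\delta/(3R)$ by
\[
\frac{9R^2}{\delta^2(D-m)}\le\frac1{4m(N+1)} .
\]
Hence, with probability at least $3/4$, every $\xi_s$ with $s\le N+1$ is good for $K_s$.

On this event, Lemma~\ref{lem:answer} and induction on $s$ show that the true run equals the simulated run. If $\norm{x_{N+1}}<R$, then $U^\top\xi_{N+1}$ is small off $K_N$. Lemma~\ref{lem:local} and Proposition~\ref{prop:embed} then give $\norm{\nabla f^U(x_{N+1})}\ge1/8$. If $\norm{x_{N+1}}\ge R$, Proposition~\ref{prop:embed} gives the same bound directly.

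Averaging over the seed, we find a fixed $U$ for which the original algorithm satisfies
\[
\mathbb P\big(\text{it makes at most $N$ queries and }\norm{\nabla f^U(\hat x)}<1/8\big)\le1/4 .
\]
If $\E\norm{\nabla f^U(\hat x)}\le1/32$, then Markov's inequality gives $\mathbb P(\norm{\nabla f^U(\hat x)}\ge1/8)\le1/4$. So the algorithm makes more than $N$ queries with probability at least $1/2$. Its expected number of queries is at least $N/2\ge MT/6$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We use two standard inequalities \citep[Theorem~2.1.5]{nesterov}. If $\psi$ is $(0,\beta)$-smooth and $w=\nabla\psi(x+s)-\nabla\psi(x)$, then
\begin{align}\label{coco}
\psi(x+s)-\psi(x)-\inner{\nabla\psi(x)}{s}\ge\frac{\norm w^2}{2\beta},\qquad\norm w^2\le\beta\inner ws .
\end{align}
Both $\frac L2\norm\cdot^2-f_i$ and $f_i+\frac\sigma2\norm\cdot^2$ are $(0,L+\sigma)$-smooth.

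\subsection{One Step of PAGE}

PAGE \citep{li} has a step size $\eta$, a probability $p$ and a batch size $B$. It keeps a point $x$ and an estimate $g$ of $\nabla f(x)$, which is exact at the start. One step sets $x^+=x-\eta g$. Write $w_i=\nabla f_i(x^+)-\nabla f_i(x)$. With probability $p$ the step sets $g^+=\nabla f(x^+)$. Otherwise $g^+$ is $g$ plus the mean of $w_i$ over $B$ independent uniform indices. The expected cost of a step is at most $pn+2B$. After $K$ steps the output is drawn uniformly from $x_0,\dots,x_{K-1}$.

Let $\bar w=\frac1n\sum_iw_i$, $S=\frac1n\sum_i\norm{w_i-\bar w}^2$ and $e=g-\nabla f(x)$, and define
\[
\Phi\triangleq f(x)-\inf f+\frac{\eta}{2p}\norm e^2 .
\]

\begin{lemma}\label{lem:page}
If $\eta\le1/(2L)$, then, conditionally on $(x,g)$,
\[
\E\Phi^+\le\Phi-\frac\eta2\norm{\nabla f(x)}^2-\frac\eta4\norm g^2+\Big(\frac{\eta(1-p)}{2pB}-\frac1{2(L+\sigma)}\Big)S .
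\]
\end{lemma}

\begin{proof}
Let $s=-\eta g$. The first inequality of (\ref{coco}), applied to $\frac L2\norm\cdot^2-f_i$, reads
\[
f_i(x^+)\le f_i(x)+\inner{\nabla f_i(x)}s+\frac L2\norm s^2-\frac{\norm{Ls-w_i}^2}{2(L+\sigma)} .
\]
Average over $i$. We have $\frac1n\sum_i\norm{Ls-w_i}^2\ge S$ and $2\inner{\nabla f(x)}g=\norm{\nabla f(x)}^2+\norm g^2-\norm e^2$, so
\[
f(x^+)\le f(x)-\frac\eta2\norm{\nabla f(x)}^2-\frac\eta4\norm g^2+\frac\eta2\norm e^2-\frac S{2(L+\sigma)} .
\]
Adding $\eta/(2p)$ times the identity $\E\norm{e^+}^2=(1-p)(\norm e^2+S/B)$ proves the lemma.
\end{proof}

\subsection{The Case $\sigma\ge L$}

Start PAGE at the origin with
\[
\eta=\frac1{2L},\qquad p=\min\Big\{1,\sqrt{\frac{\sigma}{nL}}\Big\},\qquad B=\lceil pn\rceil .
\]
Either $p=1$ or $pB\ge\sigma/L$. In both cases the coefficient of $S$ in Lemma~\ref{lem:page} is nonpositive. Summing the lemma gives $\frac\eta2\sum_{t<K}\E\norm{\nabla f(x_t)}^2\le\Delta$, so $K=\lceil4L\Delta/\eps^2\rceil$ steps suffice. Since $pn\ge1$, the expected cost is at most
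\[
n+5pnK=\gO\Big(n+\min\big\{\sqrt{n\sigma L},nL\big\}\frac\Delta{\eps^2}\Big).
\]

\subsection{The Case $\sigma<L/n$}

We need the following guarantee for Katyusha \citep[Theorem~2.1]{katyusha}. Consider an average of $n$ convex $\beta$-smooth functions plus a known $\mu$-strongly convex quadratic. For $\theta\le1/2$, Katyusha reduces the expected optimality gap to $\theta$ times its initial value with $\gO((n+\sqrt{n\beta/\mu})\log(1/\theta))$ IFO calls.

Assume for now only that $\sigma\le L$. For a point $y$, let
\[
\Psi_y(x)=f(x)+\sigma\norm{x-y}^2,\qquad\rho(y)=f(y)-\min\Psi_y\le f(y)-\inf f .
\]
The function $\Psi_y$ is the average of the convex $2L$-smooth functions $f_i+\frac\sigma2\norm{\cdot-y}^2$, plus $\frac\sigma2\norm{\cdot-y}^2$. Running Katyusha on $\Psi_y$ from $y$ is called a \emph{coarse step} if $\theta=1/2$, and a \emph{fine step} if $\theta=\sigma/(2L)$. The result $x$ of either step satisfies
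\begin{align}\label{coarse}
\E f(x)\le\E\Psi_y(x)\le f(y)-\rho(y)/2 .
\end{align}
Since $\Psi_y$ is $3L$-smooth and $\sigma$-strongly convex,
\[
\norm{\nabla\Psi_y(x)}^2\le6L\big(\Psi_y(x)-\min\Psi_y\big),\qquad
\norm{x-y}^2\le\frac4\sigma\big(\Psi_y(x)-\min\Psi_y+\rho(y)\big).
\]
The result of a fine step therefore also satisfies
\begin{align}\label{fine}
\E\norm{\nabla f(x)}^2\le2\,\E\norm{\nabla\Psi_y(x)}^2+8\sigma^2\,\E\norm{x-y}^2\le54\,\sigma\rho(y).
\end{align}

Now let $\sigma<L/n$. Make $K=\lceil108\sigma\Delta/\eps^2\rceil$ successive coarse steps from the origin, and let $y$ be the starting point of a uniformly chosen one. By (\ref{coarse}), $\E\rho(y)\le2\Delta/K$. Output the result $\hat x$ of a fine step from $y$. By (\ref{fine}), $\E\norm{\nabla f(\hat x)}^2\le\eps^2$. The cost is $\gO(\sqrt{nL/\sigma}\,(K+\log(2L/\sigma)))$, as required.

\subsection{The Case $L/n\le\sigma<L$}

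Make one fine step from the origin and call the result $x_0$. This costs $\gO(n\log(2L/\sigma))$ queries. By (\ref{coarse}) and (\ref{fine}),
\[
\E f(x_0)-\inf f\le\Delta,\qquad\E\norm{\nabla f(x_0)}^2\le54\sigma\Delta .
\]
Run PAGE from $x_0$ with $p=1/n$, $B=1$ and $\eta=1/(2\sqrt{n\sigma L})\le1/(2L)$. Following the approach of \citet{nguyen} and \citet{condat}, we charge the variance to the decrease of $\norm g^2$.

The second inequality of (\ref{coco}), applied to $f_i+\frac\sigma2\norm\cdot^2$ with $s=-\eta g$, gives
\begin{align*}
\norm{w_i}^2&\le(L-\sigma)\inner{w_i}s+\sigma L\norm s^2\\
&=\frac{\eta(L-\sigma)}2\big(\norm g^2+\norm{w_i}^2-\norm{g+w_i}^2\big)+\sigma L\eta^2\norm g^2 .
\end{align*}
Put $\tau=\eta(L-\sigma)/(2-\eta(L-\sigma))$, so that $0\le\tau\le\eta L\le1/2$. Rearranging yields
\[
\norm{w_i}^2\le\tau\big(\norm g^2-\norm{g+w_i}^2\big)+2\sigma L\eta^2\norm g^2 .
\]
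We also have $S\le\frac1n\sum_i\norm{w_i}^2$ and $\E\norm{g^+}^2=\frac{1-p}n\sum_i\norm{g+w_i}^2+p\norm{\nabla f(x^+)}^2$. Hence
\[
(1-p)S\le\tau\Big(\norm g^2-\E\norm{g^+}^2+p\norm{\nabla f(x^+)}^2\Big)+2\sigma L\eta^2\norm g^2 .
\]
Insert this in Lemma~\ref{lem:page}. Since $n\sigma L\eta^2=1/4$, the last term cancels against $-\frac\eta4\norm g^2$, and we obtain
\[
\E\Big[\Phi^++\frac{\eta n\tau}2\norm{g^+}^2\Big]\le\Phi+\frac{\eta n\tau}2\norm g^2-\frac\eta2\norm{\nabla f(x)}^2+\frac\eta4\norm{\nabla f(x^+)}^2 .
\]
Sum over $K$ steps. The final gradient term is absorbed by $\Phi_K$, because $\norm{\nabla f(x_K)}^2\le2L(f(x_K)-\inf f)$. Also $\eta n\tau/2\le\eta^2nL/2=1/(8\sigma)$. Therefore
\[
\frac\eta4\sum_{t<K}\E\norm{\nabla f(x_t)}^2\le\Delta+\frac{54\sigma\Delta}{8\sigma}\le8\Delta .
\]
So $K=\lceil64\sqrt{n\sigma L}\,\Delta/\eps^2\rceil$ steps suffice. They cost at most $n+3K$ queries in expectation, which completes the proof of Theorem~\ref{thm:upper}.\qed

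\end{document}
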